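# Distributed Matrix-Vector Multiplication with an Honest Majority: Perfect Privacy at Almost the Non-Private Cost for Moderately Sparse Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chief stores a private sparse matrix at several workers and later requests its products with public vectors. Sparse one-time pads keep the workers' tasks cheap, but they leak information. We show that an honest majority among the responding workers removes the leakage at almost no asymptotic cost, provided that the matrix is not too sparse. Fix the number of workers, a collusion bound $z$, the characteristic of the field, and $\varepsilon>0$. There is a $c>0$ such that the following holds for $m\times n$ matrices with at most $\delta n$ non-zero entries per row, whenever $m^{-c}\le\delta\le 1/2$. Any $z$ workers learn nothing, any $2z+1$ responses determine the product, and each worker needs $O(\delta^{1-\varepsilon}mn)$ stored entries and field operations. With linear decoding, $2z$ responses would force dense storage. Our main tool is a pad built from an error-correcting code, which refines a recent degree reduction of Ball, Podolskii and Prior. It also gives two-server private information retrieval with polynomial storage in which the servers read only $O(b^{\varepsilon})$ bits for a $b$-bit database. The constants in our results are very large.

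## I. Introduction

Many learning algorithms multiply one large data matrix by a long sequence of vectors. The owner of the matrix, called the chief, may delegate these products to workers. It must then cope with stragglers and with workers that are curious about the data. For dense matrices, coding and secret sharing solve both problems [1], [2].

Sparse matrices are harder. If only a fraction $\delta$ of the entries of an $m\times n$ matrix is non-zero, a product costs about $\delta mn$ operations. A uniformly random pad raises this to $mn$. The non-zero values are easy to hide, and the expense comes from hiding their positions.

Xhemrishi, Bitar and Wachter-Zeh [3] asked how much of the benefit of sparsity can survive a privacy requirement. They gave a sparse one-time pad for two clusters of workers, whose leakage grows with the sparsity of the tasks. In this work we keep perfect privacy. Instead, we let the tasks have more columns than the input, and the workers multiply them by a public linear encoding of the vector. The cost of that encoding is counted.

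*Related work:* The trade-off of [3] was optimized and extended to more shares in [4], [5]. Those schemes act entry by entry, and their shares are dense when the leakage is zero.

Sharing a vector with one non-zero entry is the task of a distributed point function [6]. The classical square-root method, which goes back to [7], writes the entry as an outer product of two short vectors and shares both factors. Applied to the blocks of a matrix with evenly spread entries, it gives a cost of about $\delta^{1/2}mn$ with $2z+1$ workers. Three-party point functions with much shorter keys are known [8], [9]. However, evaluating a key at every position costs at least as much as a dense product. Tabulating the answers for all keys avoids this, but for those constructions the table size is superpolynomial in $1/\delta$.

The same obstacle appears in private information retrieval (PIR) from a $b$-bit database. Two servers need only $b^{o(1)}$ communication [10], and Ball, Podolskii and Prior [9] recently reached $2^{O((\log\log b)^2)}$. The work of the servers has remained much larger. With two servers and polynomial storage, the smallest work known to us is $b^{1/2+\varepsilon}$, due to Beimel, Ishai and Malkin [11]. See [12], [13] for recent progress on bandwidth, storage and larger numbers of servers.

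The work closest to ours is [9], and we use its framework. The index is masked, masked words are published in stages, and a flat polynomial extension lowers the degree of what remains to be computed. In the main protocol of [9], each hidden bit is combined with every coordinate of the masked index, so the queries are superlogarithmic after one stage. Our new step is to give each coordinate a single symbol of a codeword, and to use the multilinear extension of the decoder as the flat polynomial. The queries then stay logarithmic for any fixed number of stages.

*Contributions and organization:* Section II gives the model and recalls that, with linear decoding, storage must be dense if two coalitions can cover the responding workers. Section III constructs the pad (Lemma 1) and derives two-server PIR with polynomial storage and work $O(b^\varepsilon)$ (Corollary 1). Section IV proves our main result (Theorem 1). For every fixed collusion and straggler pattern without such a cover, and in every fixed characteristic, perfect privacy is possible at cost $O(\delta^{1-\varepsilon}mn)$ when $\delta\ge m^{-c}$. Here $c>0$ depends on $\varepsilon$, the pattern and the characteristic. This includes the two-cluster model of [3] whenever the partly trusted cluster does not collude as a whole.

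## II. Preliminaries

*Notation:* The field is $\mathbb F_q$, where $q$ is a power of a prime $p$. We write $[b]=\{1,\dots,b\}$, and $\mathbf e_j$ is the $j$-th unit row vector of the length required by the context. The $y$-th coordinate of a vector $v$ is $v(y)$. For $u\in\{0,1\}^k$ and $S\subseteq[k]$, let $u^S=\prod_{i\in S}u_i\in\mathbb F_p$. Logarithms are binary, and $\mathrm H$ is the binary entropy function.

**Definition 1** (Row density). A matrix $\mathbf A\in\mathbb F_q^{m\times n}$ has *row density* $\delta$ if each row has at most $\delta n$ non-zero entries. We always assume that $\delta\le1/2$ and that $\delta n$ is a positive integer.

*System model:* The chief owns a matrix $\mathbf A$ of row density $\delta$, where $m$, $n$ and $\delta$ are public. It sends tasks to $N$ honest-but-curious workers. Afterwards, for any number of public vectors $\mathbf x\in\mathbb F_q^n$, each worker computes a response from its tasks and $\mathbf x$. The workers exchange no messages. We are given non-empty families $\mathcal Z$ and $\mathcal R$ of subsets of $[N]$, called coalitions and responding sets.

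1. *Perfect privacy:* For each $Z\in\mathcal Z$, the joint distribution of the tasks of $Z$ is the same for all $\mathbf A$. The mutual information is then zero for every distribution on such matrices.
2. *Stragglers:* The chief recovers $\mathbf A\mathbf x$ without error from the responses of any $R\in\mathcal R$.
3. *Cost:* We count all field operations that a worker performs for one vector $\mathbf x$.

The following condition plays the role of an honest majority:

$$R\not\subseteq Z\cup Z'\qquad\text{for all }R\in\mathcal R\text{ and }Z,Z'\in\mathcal Z. \tag{1}$$

In the *threshold setting*, the coalitions are the sets of size $z$ and the responding sets are the sets of size $2z+1\le N$. In the *two-cluster setting* of [3], a coalition is either the whole untrusted cluster or $z$ workers of the partly trusted cluster. There, (1) holds if one untrusted worker and $z+1$ partly trusted workers respond.

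The next fact is folklore. It explains why we assume (1).

**Observation 1.** Suppose that (1) fails and that, for each responding set, the chief applies a fixed linear map to the responses. Then the tasks of some coalition have entropy at least $mn\log q$.

*Proof.* Let $R\subseteq Z\cup Z'$. Take $\mathbf x$ to be each unit vector in turn, and separate the contributions of $R\cap Z$ and $R\setminus Z$ to the decoder's output. This gives $\mathbf A=\mathbf X+\mathbf Y$, where $\mathbf X$ is determined by the tasks of $Z$ and $\mathbf Y$ by those of $Z'$. By privacy, neither distribution depends on $\mathbf A$.

The case $\mathbf A=0$ shows that $-\mathbf Y$ is distributed as $\mathbf X$. Hence the distribution of $\mathbf X$ is invariant under adding any admissible $\mathbf A$. Matrices with one non-zero entry generate $\mathbb F_q^{m\times n}$, so $\mathbf X$ is uniform. ∎

## III. Keeping Both Privacy and Sparsity

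We first hide a single position $j\in\{0,1\}^k$. The chief produces two strings $\rho$ and $\tau$ of $O(k)$ bits, each of which is independent of $j$. Any function of $j$ will be a linear combination of a few table entries addressed by $\rho$ or by $\tau$.

We need codes of large distance. Let $0<\eta\le1/4$, $\kappa>0$ and $Q=\lceil 2^{(\kappa+1)/\eta}\rceil$. At most $2^kQ^{(1-\eta)k}$ words of $[Q]^k$ agree with a given word in more than $\eta k$ positions. A greedy choice therefore gives at least

$$(Q^\eta/2)^k\ge 2^{\kappa k} \tag{2}$$

words, any two of which agree in at most $\eta k$ positions.

*Coded one-time pad:* Fix $0<\eta\le 1/4$ and put $t=\lceil\log(1/\eta)\rceil$. Draw $\rho_0$ uniformly from $\Omega_0=\{0,1\}^k$, and set

$$u=j\oplus\rho_0,\qquad \tau_0=u,\qquad\kappa_0=1.$$

For $r=1,\dots,t$, suppose that $\rho_{r-1}$ is uniform on a set $\Omega_{r-1}$ of size at most $2^{\kappa_{r-1}k}$. Stage $r$ has four steps.

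1. Put $Q_r=\lceil2^{(\kappa_{r-1}+1)/\eta}\rceil$. By (2), there is a public encoder $\mathrm{Enc}_r:\Omega_{r-1}\to[Q_r]^k$ such that the codewords of distinct messages agree in at most $\eta k$ positions. Compute $(c_1,\dots,c_k)=\mathrm{Enc}_r(\rho_{r-1})$.
2. Draw $\beta_1,\dots,\beta_k$ independently and uniformly from the vectors of $\mathbb F_p^{Q_r}$ whose coordinates sum to zero.
3. Compute
$$v_i=\beta_i+u_i\,\mathbf e_{c_i},\qquad i\in[k]. \tag{3}$$
4. Set $\rho_r=(\rho_{r-1},\beta_1,\dots,\beta_k)$, $\tau_r=(\tau_{r-1},v_1,\dots,v_k)$ and $\kappa_r=\kappa_{r-1}+Q_r\log p$. Let $\Omega_r$ be the set of possible values of $\rho_r$.

The outputs are $\rho=\rho_t$ and $\tau=\tau_t$. Each ranges over at most $2^{\kappa k}$ values, where $\kappa=\kappa_t$ depends only on $p$ and $\eta$.

**Lemma 1.** Neither the distribution of $\rho$ nor that of $\tau$ depends on $j$. Moreover, for every map $F$ from $\{0,1\}^k$ to an $\mathbb F_p$-vector space $V$, there are $V$-valued functions $a$ and $g_S$ such that

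$$F(j)=a(\tau)+\sum_{S\subseteq[k],\ |S|\le2\eta k}u^S\,g_S(\rho) \tag{4}$$

for every $j$ and every outcome of the randomness.

*Proof.* The string $\rho$ is drawn without reference to $j$, and $\tau_0=u$ is uniform. Given $j$ and $\rho_{r-1}$, the vectors in (3) are independent, and $v_i$ is uniform among the vectors whose coordinates sum to $u_i$. This conditional distribution depends only on $u$, which is part of $\tau_{r-1}$. By induction, the distribution of $\tau_r$ does not depend on $j$.

For (4), define $d_r=\eta k+(1-\eta)2^{-r}k$. Then

$$d_0=k,\qquad d_r=(d_{r-1}+\eta k)/2,\qquad d_t\le2\eta k .$$

We prove by induction that there are functions $a_r$ and $g_{r,S}$ with

$$F(j)=a_r(\tau_r)+\sum_{|S|\le d_r}u^S\,g_{r,S}(\rho_r). \tag{5}$$

For $r=0$, take $a_0=0$ and expand $u\mapsto F(u\oplus\rho_0)$ as a multilinear polynomial on $\{0,1\}^k$.

Assume (5) for $r-1$. Terms with $|S|\le\eta k$ already have the required form. Fix a term with $\eta k<|S|\le d_{r-1}$ and put

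$$\theta=(|S|+\eta k)/2,$$

so that $\theta<|S|$ and $\theta\le d_r$. For a word $y\in[Q_r]^S$, there is at most one $\omega\in\Omega_{r-1}$ whose codeword agrees with $y$ in more than $\theta$ positions of $S$. Indeed, two such codewords would agree with each other in more than $2\theta-|S|=\eta k$ positions. Let $\phi(y)=g_{r-1,S}(\omega)$ if this $\omega$ exists, and $\phi(y)=0$ otherwise. Define

$$E_S(v_1,\dots,v_k)=\sum_{y\in[Q_r]^S}\phi(y)\prod_{i\in S}v_i(y_i).$$

This is a function of $\tau_r$ alone. Substituting (3) and expanding the product gives

$$E_S=\sum_{T\subseteq S}u^T h_{S,T},\qquad h_{S,T}=\sum_{y\in[Q_r]^{S\setminus T}}\phi(c_T,y)\prod_{i\in S\setminus T}\beta_i(y_i),$$

where $(c_T,y)$ is the word that equals $c_i$ for $i\in T$ and $y_i$ for $i\in S\setminus T$. The symbols $c_i$ are determined by $\rho_{r-1}$, so $h_{S,T}$ is a function of $\rho_r$ alone.

Suppose that $|T|>\theta$. Every word $(c_T,y)$ then agrees with $\mathrm{Enc}_r(\rho_{r-1})$ in more than $\theta$ positions. Thus $\phi(c_T,y)=g_{r-1,S}(\rho_{r-1})$ for all $y$, and

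$$h_{S,T}=g_{r-1,S}(\rho_{r-1})\prod_{i\in S\setminus T}\ \sum_{y_i\in[Q_r]}\beta_i(y_i).$$

Each $\beta_i$ sums to zero. Hence $h_{S,T}=0$ if $T\ne S$, while $h_{S,S}=g_{r-1,S}(\rho_{r-1})$. We obtain

$$u^Sg_{r-1,S}(\rho_{r-1})=E_S-\sum_{T\subseteq S,\ |T|\le\theta}u^Th_{S,T}. \tag{6}$$

Apply (6) to every term with $|S|>\eta k$, add the functions $E_S$ to $a_{r-1}$, and collect the coefficients of each $u^T$. Since $\theta\le d_r$, this proves (5) for $r$. The case $r=t$ is (4). ∎

The sum in (4) has at most $2^{\mathrm H(2\eta)k}$ terms. This has an immediate consequence.

**Corollary 1.** For every fixed $\varepsilon>0$, there is a one-round two-server PIR scheme for $b$-bit databases with perfect privacy and no error, in which:

- each query has $O(\log b)$ bits;
- each server stores $b^{O(1)}$ bits, computed from the database in polynomial time;
- one server reads and returns one stored bit, and the other reads and returns $O(b^\varepsilon)$ stored bits.

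*Proof.* Take $p=2$, $k=\lceil\log b\rceil$, and $\eta$ with $\mathrm H(2\eta)\le\varepsilon$. Let $F$ be the database, padded with zeros. The first server stores the table of $a$ and receives $\tau$. The second stores the tables of all $g_S$ and receives $\rho$. The client knows $u$ and evaluates (4). The greedy codes and all sums in the proof of Lemma 1 can be computed in time $2^{O(k)}$. ∎

In Corollary 1, the client does separate work for each position that it retrieves. For a matrix product, the workers must be able to add up many entries before they respond. We therefore need shares whose contributions simply add, and which hide the value of an entry as well as its position.

**Definition 2** (Sparse sharing). Let $\mathcal P$ be a finite set of parties and $\mathcal C$ a non-empty family of subsets of $\mathcal P$. A *$(b,M,\ell)$-sharing* consists of a public matrix $\mathbf G$ over $\mathbb F_p$ and a randomized encoder. The matrix has $b$ columns and at most $M$ rows, denoted by $\mathbf G[r]$. On input $(j,y)\in[b]\times\mathbb F_q$, the encoder gives each party $P$ a list $L_P$ of pairs, each consisting of a row index and an element of $\mathbb F_q$. The length of $L_P$ is fixed in advance and is at most $\ell$. We require that

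$$\sum_{P\in\mathcal P}\ \sum_{(r,y')\in L_P}y'\,\mathbf G[r]=y\,\mathbf e_j \tag{7}$$

always holds, and that for each $Z\in\mathcal C$ the distribution of $(L_P)_{P\in Z}$ does not depend on $(j,y)$.

We call $(\mathcal P,\mathcal C)$ *good* if, for every $\varepsilon\in(0,1)$, there is a constant $C$ such that a $(b,b^C,Cb^\varepsilon)$-sharing exists for all $b\ge2$ and all powers $q$ of $p$.

**Lemma 2.** Three parties, with the singletons as coalitions, form a good pair.

*Proof.* Let $k=\lceil\log b\rceil$, identify $[b]$ with a subset of $\{0,1\}^k$, and choose $\eta$ with $\mathrm H(2\eta)\le\varepsilon$. Apply Lemma 1 with $F(j)=\mathbf e_j\in\mathbb F_p^b$ on $[b]$ and $F=0$ elsewhere. The rows of $\mathbf G$ are the vectors $a(\tau)$, indexed by $\tau$, and the vectors $g_S(\rho)$, indexed by $(\rho,S)$. Their number is at most $2^{\kappa k}(1+2^k)\le b^{2\kappa+4}$.

Write $y=y_1+y_2$ with $y_1$ uniform in $\mathbb F_q$. For $h=1,2$, do the following with independent randomness.

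1. Run the coded pad on $j$ to obtain $u$, $\rho$ and $\tau$.
2. Give the pair $(\tau,y_h)$ to party $h$.
3. For each $S$ in (4), split $y_hu^S$ into two uniformly random additive shares. Give one share to each of the other two parties, together with the row index $(\rho,S)$.

By (4), run $h$ contributes $y_h\mathbf e_j$, so (7) holds. Each list has length at most $2(2b)^\varepsilon$.

The shares that any one party receives in step 3 are uniform and independent of everything else it sees. Apart from these, party $h\in\{1,2\}$ sees the uniform element $y_h$, the string $\tau$ of run $h$, and the string $\rho$ of the other run. Party 3 sees the two strings $\rho$. In each case the items are independent of one another, and by Lemma 1 their distributions do not depend on $(j,y)$. ∎

The output pairs of a sharing have the same form as its input, so they can be shared again. This lets us use the recursion of Hirt and Maurer [14]. Related compositions for PIR appear in [15].

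**Lemma 3.** If $Z\cup Z'\ne\mathcal P$ for all $Z,Z'\in\mathcal C$, then $(\mathcal P,\mathcal C)$ is good.

*Proof.* We use induction on $|\mathcal C|$. If $|\mathcal C|\le2$, some party lies in no coalition. Give it $(j,y)$ and let $\mathbf G$ be the identity matrix.

Otherwise choose distinct $Z_1,Z_2,Z_3\in\mathcal C$ and put $\mathcal C_h=\mathcal C\setminus\{Z_h\}$. Each $(\mathcal P,\mathcal C_h)$ is good by induction. Apply Lemma 2 with exponent $\varepsilon/2$. It gives a matrix $\mathbf G_0$ with $M_0\le b^{C_0}$ rows, and three lists of length at most $C_0b^{\varepsilon/2}$. We may assume that $C_0\ge1$.

Now share each pair of the $h$-th list independently among $\mathcal P$. For this, use a sharing for $\mathcal C_h$ with $M_0$ columns and exponent $\varepsilon/(2C_0)$. Let $\mathbf G_h$ be its matrix, and let $C_1$ be a constant valid for all three values of $h$.

Stack $\mathbf G_1\mathbf G_0$, $\mathbf G_2\mathbf G_0$ and $\mathbf G_3\mathbf G_0$ to form $\mathbf G$. Applying (7) at both levels shows that (7) holds for $\mathbf G$. This matrix has at most $3b^{C_0C_1}$ rows, and each final list has length at most

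$$3\cdot C_0b^{\varepsilon/2}\cdot C_1M_0^{\varepsilon/(2C_0)}\le3C_0C_1b^{\varepsilon}.$$

For privacy, fix $Z\in\mathcal C$ and condition on the three intermediate lists. The three parts of the view of $Z$ are then independent. Whenever $Z\in\mathcal C_h$, the $h$-th part has a fixed distribution. This holds for at least two values of $h$. The whole view can therefore be generated from a single intermediate list, whose distribution does not depend on $(j,y)$ by Lemma 2. ∎

## IV. Coded Computing with Sparse Tasks and Perfect Privacy

A sharing with $n$ columns would need a table of size $n^C$, which is too large. We therefore route the non-zero entries of each row into public buckets of about $1/\delta$ columns. Each bucket needs one table, and that table serves all $m$ rows.

### A. Task creation and distribution

Put $D=\delta n$ and $b=\lceil1/\delta\rceil$. Pad $\mathbf A$ and $\mathbf x$ with zeros, so that there are $Db\le 2n$ columns. The buckets come from a standard expander argument, as used for batch codes [16].

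**Lemma 4.** Let $\lambda=22+2\lceil\log b\rceil$. There are $\lambda$ partitions of $[Db]$, each into $D$ buckets of size $b$, with the following property. The elements of any set of at most $D$ columns can be assigned to distinct buckets that contain them. Buckets from different partitions count as distinct.

*Proof.* Draw the partitions independently and uniformly. By Hall's theorem, it suffices that every set $X$ of $\nu\le D$ columns meets at least $\nu$ buckets.

Suppose that $X$ meets fewer. It meets a bucket of every partition, so $\nu>\lambda$. Also, in at least $\lambda/2$ of the partitions it meets at most $\mu=\lfloor2\nu/\lambda\rfloor$ buckets. For one partition, this has probability at most

$$\binom D\mu\Big(\frac\mu D\Big)^{\nu}\le e^\mu\Big(\frac\mu D\Big)^{\nu-\mu}\le\Big(\frac{e\mu}D\Big)^{\nu/2}\le\Big(\frac{\nu}{4D}\Big)^{\nu/2},$$

where we used $\mu\le\nu/2$ and $\lambda>8e$. The probability that some set of size $\nu$ fails is therefore at most

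$$\Big(\frac{eDb}{\nu}\Big)^{\nu}2^{\lambda}\Big(\frac{\nu}{4D}\Big)^{\nu\lambda/4}\le\big(2eb\,2^{-\lambda/2}\big)^{\nu}\le3^{-\nu}.$$

The sum over $\nu\ge1$ is less than one. ∎

To tolerate stragglers, we take groups of workers as the parties. Let

$$\mathcal P=\{[N]\setminus(Z\cup Z') : Z,Z'\in\mathcal Z\}.$$

For $Z\in\mathcal Z$, let $Z^*$ be the set of groups that meet $Z$, and put $\mathcal C=\{Z^*:Z\in\mathcal Z\}$. The group $[N]\setminus(Z\cup Z')$ belongs to neither $Z^*$ nor $Z'^*$. Lemma 3 therefore gives a $(b,b^{C_2},C_2b^{\varepsilon/2})$-sharing for $(\mathcal P,\mathcal C)$ with some constant $C_2$. Let $\mathbf G$ be its matrix.

For a bucket $J$, let $\mathbf x_J\in\mathbb F_q^b$ be the restriction of $\mathbf x$ to $J$. The *encoded vector* $\tilde{\mathbf x}$ is the concatenation of the vectors $\mathbf G\mathbf x_J$ over all $\lambda D$ buckets. The chief creates the tasks as follows.

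1. For each row $i$, it assigns the non-zero entries to distinct buckets by Lemma 4.
2. For each row $i$ and bucket $J$, it forms a pair $(j_{iJ},y_{iJ})$. This is the position within $J$ and the value of the assigned entry, or $(1,0)$ if no entry was assigned.
3. It shares all these pairs independently.
4. For each group $P$, it forms a matrix $\mathbf B_P$ with $m$ rows and one block of columns per bucket. Row $i$ of block $J$ is $\sum y'\mathbf e_r$, where the sum runs over the pairs $(r,y')$ that $P$ received for $(i,J)$.
5. It sends $\mathbf B_P$ to every worker in $P$.

Given $\mathbf x$, a worker computes $\tilde{\mathbf x}$ and returns $\mathbf B_P\tilde{\mathbf x}$ for each of its groups.

### B. Analysis of the scheme

**Theorem 1.** Fix a prime $p$, a number $\varepsilon\in(0,1)$, and $N,\mathcal Z,\mathcal R$ satisfying (1). There is a constant $C$ such that, for every power $q$ of $p$ and all $m,n,\delta$, the scheme above has the following properties on matrices $\mathbf A\in\mathbb F_q^{m\times n}$ of row density $\delta$.

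1. It is perfectly private against every coalition in $\mathcal Z$.
2. The tasks of a worker have at most $C\delta^{1-\varepsilon}mn$ non-zero entries and can be stored in $C\delta^{1-\varepsilon}mn\log q$ bits.
3. A worker performs at most $C\delta^{1-\varepsilon}mn+\delta^{-C}n$ field operations per vector. In particular, its cost is $O(\delta^{1-\varepsilon}mn)$ whenever $\delta\ge m^{-1/(C+1)}$.
4. The chief obtains $\mathbf A\mathbf x$ from any responding set by adding at most $C$ vectors of length $m$.

In the threshold setting with $q>N$, each worker needs only one task and returns only one vector of length $m$. The chief then decodes by interpolation from any $2z+1$ responses.

*Proof. Privacy:* A coalition $Z$ sees only the matrices $\mathbf B_P$ with $P\in Z^*$. These are functions of the lists given to $Z^*$ in $m\lambda D$ independent sharings. The number and placement of the sharings do not depend on $\mathbf A$. By Definition 2, neither does the distribution of those lists in any one sharing.

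*Sparsity and cost:* We have $b\le2/\delta$ and $\lambda=O(\log b)$. Each $\mathbf B_P$ is therefore built from at most

$$m\lambda D\cdot C_2b^{\varepsilon/2}=O\big(\delta^{1-\varepsilon/2}\log(1/\delta)\,mn\big)$$

pairs. Each pair gives at most one non-zero entry. The lists have fixed lengths, so $i$ and $J$ need not be stored, and a pair takes $O(\log(1/\delta)+\log q)$ bits. The logarithmic factors in $1/\delta$ are $O(\delta^{-\varepsilon/2})$, and $|\mathcal P|$ is a constant. This proves the second claim.

The products $\mathbf B_P\tilde{\mathbf x}$ take at most two operations per non-zero entry. Computing $\tilde{\mathbf x}$ takes at most

$$\lambda D\cdot2b^{C_2+1}\le4n\lambda b^{C_2}$$

operations. Since $\delta\le1/2$, this is at most $\delta^{-C}n$ for large enough $C$. If $\delta\ge m^{-1/(C+1)}$, then $\delta^{-C}n\le\delta mn$. This proves the third claim.

*Straggler tolerance:* By (7), for every row $i$,

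$$\Big(\sum_{P\in\mathcal P}\mathbf B_P\tilde{\mathbf x}\Big)_i=\sum_J y_{iJ}\,\mathbf e_{j_{iJ}}\mathbf x_J=(\mathbf A\mathbf x)_i. \tag{8}$$

Condition (1) says that every responding set meets every group. The chief therefore receives all terms of (8).

For the threshold setting we use the share conversion of [17]. Choose distinct non-zero $\xi_1,\dots,\xi_N\in\mathbb F_q$ and define

$$\mathbf B(\xi)=\sum_{P\in\mathcal P}\mathbf B_P\prod_{w\notin P}(1-\xi/\xi_w).$$

Each group omits at most $2z$ workers, so this polynomial has degree at most $2z$. Worker $w$ receives $\mathbf B(\xi_w)$ in place of its previous tasks. This is a linear combination of the matrices $\mathbf B_P$ with $w\in P$, so the first three claims remain valid. Any $2z+1$ responses $\mathbf B(\xi_w)\tilde{\mathbf x}$ determine $\mathbf B(0)\tilde{\mathbf x}$, which equals $\mathbf A\mathbf x$ by (8). ∎

**Remark 1** (Optimality). The tasks together determine $\mathbf A$, and there are at least $q^{\delta mn}$ admissible matrices. Any scheme in which the chief decodes from the responses alone must therefore store at least $\delta mn\log q$ bits at the workers. The storage in Theorem 1 is within a factor $O(\delta^{-\varepsilon})$ of this bound. By Observation 1, condition (1) cannot be weakened under linear decoding.

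**Remark 2** (Independent entries). In [3], the entries of $\mathbf A$ are independent and equal zero with probability $s$. Take $\delta=\lceil2(1-s)n\rceil/n$ and assume that $\delta\le1/2$. By the Chernoff bound, $\mathbf A$ has row density $\delta$ except with probability $me^{-(1-s)n/3}$. In the exceptional case, the chief keeps the surplus entries and multiplies them itself. Privacy and correctness then hold for every realization of $\mathbf A$.

## V. Conclusion and Future Directions

We studied private multiplication of a sparse matrix by public vectors, with a fixed set of workers and a fixed field characteristic. If no two coalitions cover a responding set, perfect privacy is possible at cost $O(\delta^{1-\varepsilon}mn)$ for row densities down to a small inverse power of $m$. If two coalitions do cover a responding set, linear decoding forces dense storage.

Two limitations remain. First, we do not obtain almost linear cost at all densities, because the tables have size polynomial in $1/\delta$. A sharing with $b^{1+\varepsilon}$ rows and a fast encoding would remove this restriction. Second, the alphabet grows exponentially at each stage of the pad. Even for three workers, our constant $C$ is a tower of exponentials of height $O(\log(1/\varepsilon))$, so the scheme is not practical as it stands. It would be valuable to reduce this growth and to make the constants independent of the characteristic.
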